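\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}

\title{Limit Laws for the Lacunary Uniformity Test via\\ One-Digit Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the chi-square limits for Ferrari's
single-observation test of uniformity, under the null hypothesis and under
local exponential tilts. The digits of the observation are averaged out one at
a time. Once an explicit quadratic term is added to the exponent, a single
Taylor expansion makes the logarithm of the moment generating function
telescope. The null limit is a special case of the resulting estimate, and the
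noncentral limit follows by subtracting two instances of it. No central limit
theorem, law of large numbers, moment inequality or contiguity argument is
invoked. The same proof covers tilts on the finite digit grid and, at precision
$m$, tilt coefficients of size $o(m^{1/6})$.
\end{abstract}

\noindent\textbf{Keywords:}
Uniformity testing; lacunary trigonometric sums; moment generating function;
digit expansion; local alternatives.

\section{Introduction}

The hypothesis $H_0:U\sim\mathrm{Unif}(0,1)$ can be tested from one
observation if enough of its digits are available. \citet{ferrari2026} proposed
such a test and found the limiting law of its statistic as the number of digits
grows, both under $H_0$ and under a family of local alternatives. This paper
derives the two limits directly from the independence of the digits.

Fix an integer base $b\ge2$, and let $D_1,D_2,\ldots$ be the base-$b$ digits of
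$U\in[0,1)$. At precision $m$ the recorded value is
\[
U_m:=b^{-m}\lfloor b^mU\rfloor=\sum_{t=1}^m D_tb^{-t},
\]
a point of the grid $\mathcal G_m:=\{rb^{-m}:r=0,\ldots,b^m-1\}$. The test
rejects for large values of
\begin{equation}\label{eq:T}
T:=2m\sum_{j=1}^{b-1}|\bar Z_j|^2,
\qquad\text{where}\qquad
\bar Z_j:=\frac1m\sum_{t=1}^m e^{2\pi i jb^{t-1}U_m}.
\end{equation}
Theorem~1 of \citet{ferrari2026} states that under $H_0$ the variables
$\sqrt m\,\bar Z_j$ converge jointly to independent standard complex normals,
so that $T$ is asymptotically $\chi^2_{2(b-1)}$. Theorem~2 there gives the
noncentral counterpart. Both are deduced from the lacunary central limit
theorem of \citet{salem1947}. The second also uses a lacunary moment
inequality, uniform integrability and Le Cam's third lemma.

The contribution of this paper is to replace all of these tools by one
pointwise Taylor expansion. Averaging over a digit removes a summand from the
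exponent of the moment generating function and, to second order, leaves half
of its conditional variance behind. That variance is random. However, it is a
trigonometric polynomial of degree at most one in the remaining part of the
observation, so averaging over the \emph{next} digit makes it exactly constant.
It is therefore enough to carry it in the exponent for one step.

Several proofs of Gaussian limits for sums of this kind are known.
\citet{kac1946} approximates the summands by functions of finitely many digits,
and \citet{bhar2024} combine this approximation with Stein's method.
\citet{salem1947} compare the characteristic function with the integral of a
trigonometric product. The martingale method \citep{gordin1969,conze2007}
appeals to a martingale central limit theorem, while the spectral method
\citep{nagaev1957,guivarch1988} perturbs the leading eigenvalue of a transfer
operator.

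The closest results concern moment generating functions.
\citet{aistleitner2023} use a transfer operator to study them for cosine sums
with geometric frequencies. For arbitrary Hadamard-gap frequencies,
\citet{aistleitner2025} show that the logarithm of the moment generating
function of an equally weighted cosine sum is quadratic up to a cubic error.
Their proof uses long and short blocks, H\"older inequalities and counts of
near-cancellations among the frequencies. Lemma~\ref{lem:mgf} below is an
estimate of the same type, restricted to the frequencies $jb^{t-1}$ but allowing
arbitrary weights and phases.

The devices used here also have classical origins. Treating one summand at a
time goes back to \citet{lindeberg1922}. Adding a small term to cancel a
fluctuating one is the idea of the perturbed test function method
\citep{papanicolaou1977}, and for equal weights the term used below gives a
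second-order approximation to the eigenfunction of the spectral method. The
point of the present argument is that, for the harmonics in \eqref{eq:T}, this
term is explicit and none of the surrounding theory is needed.

\section{Limit Laws for the Lacunary Test}

\subsection{Averaging over One Digit}\label{sec:digit}

Collect the first $b-1$ harmonics in the vector
\[
\psi(x):=\big(\cos 2\pi x,\ \sin2\pi x,\ \ldots,\
\cos2\pi(b-1)x,\ \sin2\pi(b-1)x\big)\in\mathbb R^{2(b-1)},
\]
whose Euclidean norm is $|\psi(x)|=\sqrt{b-1}$. Let $V$ be uniform either on
$[0,1)$ or on $\mathcal G_m$, and let $X_t$ be the fractional part of
$b^{t-1}V$. For $t\le m$ we have $X_t=(D+X_{t+1})/b$, where $D$, the $t$th
digit of $V$, is uniform on $\{0,\ldots,b-1\}$ and independent of $X_{t+1}$.
Thus, for bounded measurable $h$ and $1\le t\le m$,
\begin{equation}\label{eq:A}
\E[h(X_t)\mid X_{t+1}]=Ah(X_{t+1}),
\qquad
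Ah(x):=\frac1b\sum_{d=0}^{b-1}h\Big(\frac{d+x}{b}\Big).
\end{equation}
The operator $A$ is the usual transfer operator of $x\mapsto bx \bmod 1$. Only
two facts about its action on the harmonics are required.

\begin{lemma}[Digit averages of harmonics]\label{lem:avg}
If $f=a^\top\psi$ with $a\in\mathbb R^{2(b-1)}$, then
\[
Af=0,\qquad A^2(f^2)=\tfrac12|a|^2.
\]
\end{lemma}

In words, one digit centers $f$, and two digits make its square constant. These
identities determine the moment generating function up to a cubic error.

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $V$ be uniform on $[0,1)$ or on $\mathcal G_m$. Suppose that
$a_1,\ldots,a_m\in\mathbb R^{2(b-1)}$ satisfy
$|a_t^\top\psi(x)|\le\varepsilon\le1$ for all $t$ and $x$. Then
\[
\log\E\exp\Big\{\sum_{t=1}^m a_t^\top\psi(b^{t-1}V)\Big\}
=\frac14\sum_{t=1}^m|a_t|^2+O(m\varepsilon^3+\varepsilon^2),
\]
with an absolute implied constant.
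\end{lemma}

The main term is the exact value that would be obtained if the vectors
$\psi(b^{t-1}V)$ were independent and $\mathcal N(0,\frac12I)$. The error
tends to zero whenever $\varepsilon=o(m^{-1/3})$.

\subsection{The Null Distribution}

Define
\begin{equation}\label{eq:W}
W_m(u):=\frac1{\sqrt m}\sum_{t=1}^m\psi(b^{t-1}u).
\end{equation}
The coordinates of $W_m(U_m)$ are the real and imaginary parts of the variables
$\sqrt m\,\bar Z_j$, and $T=2|W_m(U_m)|^2$. Write
$\mathcal{CN}_{b-1}(\delta,I_{b-1})$ for the law of a complex vector with mean
$\delta$ whose $2(b-1)$ real coordinates are independent normals of variance
$1/2$. The following is Theorem~1 of \citet{ferrari2026}.

\begin{theorem}[Null limit]\label{thm:null}
Let $b\ge2$ be fixed and let $H_0$ hold. As $m\to\infty$,
\[
(\sqrt m\,\bar Z_1,\ldots,\sqrt m\,\bar Z_{b-1})
\xrightarrow{d}\mathcal{CN}_{b-1}(0,I_{b-1})
\qquad\text{and}\qquad
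T\xrightarrow{d}\chi^2_{2(b-1)}.
\]
\end{theorem}

Because Lemma~\ref{lem:mgf} holds on the grid, it applies to the recorded value
itself. The proof needs no comparison between $U_m$ and $U$.

\subsection{The Distribution under Exponential Tilts}

Let $P_0$ be the uniform law on $[0,1)$, and let
\[
\theta_t=\big(\theta^{(c)}_{1,t},\theta^{(s)}_{1,t},\ldots,
\theta^{(c)}_{b-1,t},\theta^{(s)}_{b-1,t}\big),\qquad t=1,\ldots,m,
\]
be real vectors, which may depend on $m$. The alternative $P_m$ is defined by
\begin{equation}\label{eq:tilt}
\frac{dP_m}{dP_0}(u)=\frac{e^{Y_m(u)}}{\int e^{Y_m}\,dP_0},
\qquad
Y_m(u):=\frac1{\sqrt m}\sum_{t=1}^m\theta_t^\top\psi(b^{t-1}u).
\end{equation}

\begin{theorem}[Limit under tilts]\label{thm:tilt}
Let $b\ge2$ be fixed. Suppose that $\max_{t\le m}|\theta_t|=o(m^{1/6})$ and
\[
\frac1m\sum_{t=1}^m\theta_t\to
\theta=\big(\theta^{(c)}_1,\theta^{(s)}_1,\ldots,
\theta^{(c)}_{b-1},\theta^{(s)}_{b-1}\big).
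\]
If $U\sim P_m$, then as $m\to\infty$,
\[
(\sqrt m\,\bar Z_1,\ldots,\sqrt m\,\bar Z_{b-1})
\xrightarrow{d}\mathcal{CN}_{b-1}(\delta,I_{b-1})
\qquad\text{and}\qquad
T\xrightarrow{d}\chi'^2_{2(b-1)}(\lambda),
\]
where $\delta_j=\frac12\{\theta_j^{(c)}+i\theta_j^{(s)}\}$ and the
noncentrality parameter is $\lambda=\frac12|\theta|^2$. The same holds if
$P_0$ in \eqref{eq:tilt} is the uniform law on $\mathcal G_m$.
\end{theorem}

Theorem~2 of \citet{ferrari2026} is the case of bounded coefficients and
continuous $P_0$. The grid version is the model simulated in that paper. The
proof given there works with the limit of $m^{-1}\sum_t|\theta_t|^2$, which
under the stated hypotheses need exist only along subsequences. Here this
quantity cancels against the normalizing constant in \eqref{eq:tilt}, and it
may even diverge.

\subsection{Comparison with the Classical Arguments}

The most economical classical route appears to be the argument of
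\citet{salem1947}, specialized to the present frequencies. Writing $y_t$ for the
normalized summands, it starts from
\[
\exp\Big\{i\sum_ty_t\Big\}
=\prod_t(1+iy_t)\cdot
\exp\Big\{-\frac12\sum_ty_t^2+O\Big(\sum_t|y_t|^3\Big)\Big\}.
\]
One shows that the product has mean one and is bounded. One then proves a law of
large numbers for $\sum_ty_t^2$, by estimating the covariances of the squares,
and uses it to take the second factor out of the expectation. The martingale
method needs a similar law of large numbers, as well as its own central limit
theorem. Both routes yield only convergence in distribution under $H_0$. To
reach Theorem~\ref{thm:tilt} they must be supplemented by an exponential
integrability bound and by a passage to the limit in the change of measure.

In the proof below, the only estimate behind Lemma~\ref{lem:mgf} is the
deterministic expansion \eqref{eq:step}. No random sum of squares is formed, so
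none has to be shown to concentrate. The exponents are real, so the change of
measure is an exact ratio of two quantities that the lemma has already
evaluated.

\section{Examples}

\subsection{Binary Digits}

For $b=2$ the basic step can be seen in closed form. Let
$f(x)=\varepsilon\cos2\pi x$. Then
\[
A(e^f)(x)=\cosh(\varepsilon\cos\pi x)=\exp\{v(x)+O(\varepsilon^4)\},
\qquad v(x):=\tfrac14\varepsilon^2(1+\cos2\pi x).
\]
The fluctuation of $v$ cannot be treated as an error, since $m$ such errors add
up to order one when $\varepsilon=m^{-1/2}$. Keeping $v$ in the exponent for
the next digit gives
\[
A(e^{f+v})(x)
=e^{\varepsilon^2/4}\cosh\{(\varepsilon+\tfrac14\varepsilon^2)\cos\pi x\}
=\exp\{\tfrac14\varepsilon^2+v(x)+O(\varepsilon^3)\}.
\]
The same function $v$ reappears, and each further digit contributes the
constant $\varepsilon^2/4$.

\subsection{Rotating Phases}

Take $\theta_t=a(\cos\phi_t,\sin\phi_t,0,\ldots,0)$ with
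$\phi_t=2\pi(t-1)/b$, as in Model~(i) of \citet{ferrari2026}, and allow
$a=o(m^{1/6})$. Any $b$ consecutive vectors $\theta_t$ sum to zero, so
Theorem~\ref{thm:tilt} applies with $\lambda=0$. The rejection probability
therefore tends to the nominal level, and the power observed for this model at
moderate $m$ is a finite-precision effect. On the other hand,
Lemma~\ref{lem:mgf} gives the Hellinger affinity
\[
\int\Big(\frac{dP_m}{dP_0}\Big)^{1/2}dP_0
=\frac{\int e^{Y_m/2}\,dP_0}{\big(\int e^{Y_m}\,dP_0\big)^{1/2}}
=\exp\{-a^2/16+o(1)\}.
\]
If $a\to\infty$, then $P_m$ and $P_0$ are asymptotically singular. Thus
Theorem~\ref{thm:tilt} includes alternatives to which Le Cam's third lemma does
not apply.

\section{Conclusion}

Both limit laws of the lacunary test follow from the identities $Af=0$ and
$A^2(f^2)=\text{constant}$, combined in one Taylor expansion. The argument
treats the null and tilted models together, and it makes no distinction between
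the interval and the grid.

Its brevity depends on the alignment of the frequencies with the base, and it
does not prove the Salem--Zygmund theorem for general gap sequences. It does
allow the coefficients to vary with the scale, so Lemma~\ref{lem:mgf} is also
available for calibrating weighted versions of the statistic.

\section*{Proofs}

Convergence in distribution is obtained from the continuity theorem for moment
generating functions (\citealp{curtiss1942}, combined with the Cram\'er--Wold
device), in the following form. If random vectors $\xi_m\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:curtiss}
\log\E\, e^{q^\top\xi_m}\to q^\top\mu+\tfrac14|q|^2
\qquad\text{for every }q\in\mathbb R^n,
\end{equation}
then $\xi_m\xrightarrow{d}\mathcal N(\mu,\frac12I_n)$.

\subsection*{Proof of Lemma \ref{lem:avg}}

Let $e_k(x)=e^{2\pi ikx}$ for $k\in\mathbb Z$. Summing roots of unity in
\eqref{eq:A} gives $Ae_k=e_{k/b}$ if $b$ divides $k$, and $Ae_k=0$ otherwise.
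The frequencies of $f$ satisfy $0<|k|<b$, so $Af=0$. Those of $f^2$ satisfy
$|k|\le2b-2<b^2$, so $A^2$ retains only the constant term of $f^2$, which is
$\int_0^1f^2=\frac12|a|^2$. \qed

\subsection*{Proof of Lemma \ref{lem:mgf}}

Put $f_t=a_t^\top\psi$, $v_t=\frac12A(f_t^2)$ and $c_t=\frac14|a_t|^2$, with
$v_0=c_0=0$. By Lemma~\ref{lem:avg}, $Af_t=0$ and $Av_t=c_t$. Since $A$ is an
average, $v_t$ and $c_t$ lie in $[0,\varepsilon^2/2]$. Hence, uniformly on
$[0,1)$ and with absolute constants,
\begin{align}
A\big(e^{f_t+v_{t-1}}\big)
&=A\big(1+f_t+v_{t-1}+\tfrac12f_t^2\big)+O(\varepsilon^3)\notag\\
&=1+c_{t-1}+v_t+O(\varepsilon^3)
=\exp\{c_{t-1}+v_t+O(\varepsilon^3)\}.\label{eq:step}
\end{align}
The error may be moved into the exponent because the left side is at least
$e^{-1}$ and the logarithm is Lipschitz on $[e^{-1},\infty)$.

With $X_t$ as in Section~\ref{sec:digit}, let
\[
L_t:=\log\E\exp\Big\{v_{t-1}(X_t)+\sum_{s=t}^mf_s(X_s)\Big\},
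\qquad t=1,\ldots,m+1,
\]
so that $L_1$ is the quantity to be estimated. For $t\le m$, the terms with
$s>t$ are functions of $X_{t+1}$. Conditioning on $X_{t+1}$ and using
\eqref{eq:A}, \eqref{eq:step} and the positivity of the integrand, we obtain
\[
L_t=L_{t+1}+c_{t-1}+O(\varepsilon^3).
\]
Summing over $t$ gives
$L_1=\sum_{t=1}^mc_t+(L_{m+1}-c_m)+O(m\varepsilon^3)$. This proves the lemma,
as both $L_{m+1}$ and $c_m$ lie in $[0,\varepsilon^2/2]$. \qed

\subsection*{Proof of Theorem \ref{thm:null}}

Fix $q\in\mathbb R^{2(b-1)}$. For large $m$, Lemma~\ref{lem:mgf} applies with
$V=U_m$, $a_t=q/\sqrt m$ and $\varepsilon=|q|\sqrt{(b-1)/m}$, and yields
\[
\log\E\, e^{q^\top W_m(U_m)}\to\tfrac14|q|^2.
\]
By \eqref{eq:curtiss}, $W_m(U_m)\xrightarrow{d}\mathcal N(0,\frac12I)$, which
is the first assertion. The second follows by continuous mapping, since
$T=|\sqrt2\,W_m(U_m)|^2$. \qed

\subsection*{Proof of Theorem \ref{thm:tilt}}

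Fix $q\in\mathbb R^{2(b-1)}$. For either choice of $P_0$, apply
Lemma~\ref{lem:mgf} with $a_t=(\theta_t+q)/\sqrt m$ and with
$a_t=\theta_t/\sqrt m$. In both cases one can take $\varepsilon=o(m^{-1/3})$,
so
\begin{align*}
\log\E_{P_m}e^{q^\top W_m(U)}
&=\log\int e^{Y_m+q^\top W_m}\,dP_0-\log\int e^{Y_m}\,dP_0\\
&=\frac1{4m}\sum_{t=1}^m\big(|\theta_t+q|^2-|\theta_t|^2\big)+o(1)
\;\to\;\tfrac12q^\top\theta+\tfrac14|q|^2.
\end{align*}
By \eqref{eq:curtiss},
$W_m(U)\xrightarrow{d}\mathcal N(\frac12\theta,\frac12I)$. Since
$|U-U_m|\le b^{-m}$, replacing $U$ by $U_m$ changes each coordinate of
\eqref{eq:W} by at most
\[
\frac{2\pi(b-1)}{\sqrt m}\sum_{t=1}^mb^{t-1-m}\le\frac{2\pi}{\sqrt m}.
\]
Hence $W_m(U_m)$ has the same limit, which is the first assertion. Finally,
$\sqrt2\,W_m(U_m)\xrightarrow{d}\mathcal N(\theta/\sqrt2,I)$, so its squared
norm $T$ converges in distribution to $\chi'^2_{2(b-1)}(\frac12|\theta|^2)$.
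\qed

\end{document}
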